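# Finding Local Anomalies Exactly from a Projection of Constant Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Projection-Indexed Nearest-Neighbour (PINN) method of de Vries, Chawla and Houle estimates the Local Outlier Factor (LOF) of $n$ points in $\mathbb R^m$, with high probability, from a random projection to $\Theta(\epsilon^{-2}\log n)$ dimensions. We show that the estimation error, the failure probability and the dependence of the dimension on $n$ can be removed together. Suppose that the data obey a packing bound with fixed exponent $\delta$ and fixed constant, and that slightly enlarged $k$-neighbourhoods have bounded mean size. Both conditions follow from the hypothesis of the PINN theorem when its parameters are constants. A Gaussian projection to $\lfloor\delta\rfloor+1$ dimensions then yields every LOF value exactly, with $O(n)$ expected distance evaluations and $O(mn+n\log n)$ expected time. The constants are exponential in $\delta$. The dimension is optimal among algorithms that see the data only through a data-independent linear projection to a fixed dimension $t$ and through distance evaluations. For unrestricted $m$, and sufficiently large constants in the two conditions, the optimal number of evaluations is $\Theta(n)$ if $t>\delta$, $\Theta(n\log\log n)$ if $t=\delta$, and $\Theta(n\log n)$ if $t<\delta$.

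**Keywords**—Anomaly detection; Dimensionality reduction; Intrinsic dimension; Query complexity

## I. INTRODUCTION

The Local Outlier Factor [1] compares the density of a data set at a point with its density at that point's neighbours. When the number of attributes $m$ is very large, the cost of computing it is dominated by operations on full-length vectors: projecting them, and measuring distances between them. Our aim is to determine how few of these operations are needed.

### A. Candidate Lists vs. Hints

PINN [2], [3] projects the data, lists the $h$ nearest neighbours of each projected point, and keeps the $k$ that are closest in the original space. Theorem 1 of [2] takes $t=\Theta(\epsilon^{-2}\log n)$ dimensions and $h=\lfloor\Delta k\rfloor$, where $\Delta$ is an expansion rate of the projected data. It concludes that, with high probability, all LOF values are estimated within a factor $(1+\epsilon)/(1-\epsilon)$. The argument in fact recovers the true neighbours whenever the projection approximately preserves every distance. That requirement is the origin of both the factor $\log n$ and the chance of failure.

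We ask much less of the projection. It supplies one *hint* for each point, at which a search in the original space begins. The triangle inequality guarantees the outcome of the search, and a poor hint costs only the logarithm of its error.

### B. Example

Take a data set with a small expansion rate, and add one very distant point $p$. A ball around $p$ holding $k+1$ points needs only a slight enlargement to hold all $n$. Thus $\Delta\ge n/(k+1)$, and the PINN theorem prescribes lists of length $\Omega(n)$ for every point. A single strong outlier has made its guarantee quadratic. The parameters used in this paper increase by at most 2 when a point is added (Lemma 2), and our number of distance evaluations remains linear.

### C. Neighbour Search and Scalability

Exact neighbours can be found without projection, using the structure of Karger and Ruhl [4] or cover trees [5]. For constant expansion rate and constant $k$, Ding et al. [6] obtain all neighbourhoods with $O(n\log n)$ expected distance evaluations, which means $O(mn\log n)$ time here. Net-trees of doubling metrics are also built with $O(n\log n)$ expected evaluations [7]. Kerber and Nigmetov [8] study the number of evaluations as a cost in its own right.

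Indyk and Naor [9] showed that a projection whose dimension is governed by the doubling dimension preserves an approximate nearest neighbour of one query with constant probability. Anagnostopoulos et al. [10] trade dimension against list length for such a query. Neither result gives exact answers at all $n$ points from a constant dimension. Xu et al. [11] guide a search with a cheap proxy metric, but assume that it has bounded distortion on every pair. Fast transforms [12] reduce the cost of a distance-preserving projection, though not its dimension.

### D. Contributions

We propose *Projection-Hinted Nearest-Neighbours* (PHNN), which always returns exact LOF values. On data with packing exponent $\delta$, it needs only $t>\delta$ dimensions. Its expected number of evaluations per point is at most the mean size of a slightly enlarged neighbourhood, plus a term that depends only on the packing parameters, $t$ and the enlargement (Theorem 1). To our knowledge, this is the first exact method for such data in which neither the projection dimension nor the number of evaluations per point grows with $n$.

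We then determine the cost of using fewer dimensions, for algorithms limited to a data-independent projection and distance evaluations. The optimal worst-case number of evaluations rises to $\Theta(n\log\log n)$ at $t=\delta$, and to $\Theta(n\log n)$ below it (Theorems 2 and 3). The lower bounds hold even for deciding whether one very strong outlier is present.

The results are asymptotic in $n$. Their constants are exponential in $\delta$, and we make no experimental claims.

## II. BACKGROUND

Throughout, $D\subset\mathbb R^m$ consists of $n$ distinct points, $1\le k<n$, and $d$ is the Euclidean distance. We write $B(p,r)=\{x\in D: d(p,x)\le r\}$ and $\log=\log_2$.

### A. Random Projection

Let $G$ be a $t\times m$ matrix of independent standard Gaussians, and put $x'=Gx$. We use the following standard bounds for the $\chi^2$ distribution (see, for example, [9], [13]).

*Lemma 1:* For $v\ne0$ and $s>0$,
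$$\Pr\big[\|Gv\|>(\sqrt t+s)\|v\|\big]\le e^{-s^2/2},\qquad \Pr\big[\|Gv\|\le s\|v\|\big]\le (es^2/t)^{t/2}.$$

An *evaluation* is the computation of $d(x,y)$ for one pair $x,y\in D$, and takes $O(m)$ time. Arithmetic on reals, including logarithms and rounding, has unit cost.

A *$t$-dimensional projection algorithm* draws a $t\times m$ matrix from any distribution that does not depend on the data, and receives the images of all points. It then makes evaluations adaptively, and has no other access to the data. PINN and both of our algorithms are of this kind.

The projected points are indexed by the structure of Cole and Gottlieb [14]. On up to $n$ points of $\mathbb R^t$, it supports insertions and 2-approximate nearest-neighbour queries in $2^{O(t)}\log n$ time each.

### B. Local Outlier Factor

*Definition 1:* Let $d_k(p)$ be the distance from $p$ to its $k$-th nearest neighbour, and let $N_k(p)=B(p,d_k(p))\setminus\{p\}$. As in [2],
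$$LOF(p)=\frac1{|N_k(p)|}\sum_{q\in N_k(p)}\frac{d_k(p)}{d_k(q)}.$$

Our algorithms find every $N_k(p)$ together with the distances to its members. They therefore also give the original score of [1], which uses reachability distances.

### C. Intrinsic dimensionality

A set is *$r$-separated* if its pairwise distances are at least $r$. The first of our two parameters is the packing condition behind the Assouad dimension [15].

*Definition 2:* For $C\ge1$ and $\delta>0$, the set $D$ is *$(C,\delta)$-homogeneous* if, for all $R\ge r>0$, every $r$-separated subset of $D$ lying in a Euclidean ball of radius $R$ has at most $C(R/r)^\delta$ points. For $0<\epsilon\le1$, the *mean neighbourhood size* is
$$\bar h_\epsilon=\frac1n\sum_{p\in D}\big(|B(p,(1+\epsilon)d_k(p))|-1\big).$$

The analysis in [2] uses instead the $(k,c)$-expansion rate, with $c=(1+\epsilon)/(1-\epsilon)$. This is the least $\Delta$ such that $|B(p,r)|\ge k$ implies $|B(p,cr)|\le\Delta|B(p,r)|$. Part (a) below shows that the hypothesis of [2] implies ours. Parts (b) and (c) show that ours applies much more widely. The count by scales in (c) is of a kind used by Clarkson [16].

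*Lemma 2:*

(a) Let $\epsilon<1$. Suppose that $D$ has an image $\tilde D$ in which all distances are preserved within factors $1\pm\epsilon$, the distances from each point are distinct, and the $(k,c)$-expansion rate is $\Delta$. Then $\bar h_\epsilon\le\Delta^2(k+1)$, and $D$ is $(9^\delta\Delta^2k,\delta)$-homogeneous with $\delta=\log_c\Delta$.

(b) Adding $z$ arbitrary points to a $(C,\delta)$-homogeneous set gives a $(C+z,\delta)$-homogeneous set, and increases $\bar h_\epsilon$ by at most $2z$.

(c) Every $(C,\delta)$-homogeneous set has $\bar h_\epsilon\le4^\delta Ck(1+\log\Psi)$, where $\Psi=\max_pd_k(p)/\min_pd_k(p)$.

*Proof:* (a) Tildes refer to the image. By Lemma 2 of [2], $d_k(\tilde p)\ge(1-\epsilon)d_k(p)$. Hence $B(p,(1+\epsilon)d_k(p))$ is mapped into $\tilde B(\tilde p,c^2d_k(\tilde p))$, which has at most $\Delta^2(k+1)$ points.

A ball of $\tilde D$ with fewer than $k$ points can be enlarged to hold exactly $k$. It follows that $|\tilde B(\tilde p,c^js)|\le\Delta^jk|\tilde B(\tilde p,s)|$ for all $s>0$ and integers $j\ge0$. Let $Z\subseteq D$ be $r$-separated and lie in a ball of radius $R$. The balls of radius $(1-\epsilon)r/3$ around its images are disjoint, and all lie within $3(1+\epsilon)R$ of the centre of the least populous one. Therefore
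$$|Z|\le k\Delta^{\lceil\log_c(9cR/r)\rceil}\le k\Delta^2(9R/r)^\delta.$$

(b) The first claim is immediate. For an old point, $d_k$ cannot increase, so its ball gains at most $z$ points. Each new point contributes at most $n+z$ to the sum.

(c) Fix $q$ and $r$, and consider the points $p$ with $r\le d_k(p)<2r$ and $d(p,q)\le2d_k(p)$. A maximal $r$-separated subset of them has at most $4^\delta C$ members. The open balls of radius $r$ around these members cover the rest, and hold at most $k$ points each. Now sum over $q$ and over at most $1+\log\Psi$ values of $r$. ∎

## III. EXACT NEIGHBOURHOODS FROM PROJECTED HINTS

We process the points in a fixed order. When $p$ arrives, $P$ denotes the set of earlier points, and $\nu_p=d(p,P)$. We first show that a projection finds a point of $P$ at roughly the right scale. We then show that this is enough to build a hierarchy of nets, from which exact neighbourhoods can be extracted.

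### A. Preservation of nearest-neighbour scale

The next proof adapts the chaining argument of Indyk and Naor [9]. Only a logarithmic moment is needed, so any $t>\delta$ will do. The Assouad dimension plays a similar role in the regularity results of Barański et al. [17].

*Lemma 3:* Let $D$ be $(C,\delta)$-homogeneous, and let $t>\delta$. Let $q\in P$, which may depend on $G$, satisfy $d(p',q')\le2\min_{x\in P}d(p',x')$. Then
$$\mathbb E\log\frac{d(p,q)}{\nu_p}\le\beta,$$
where $\beta$ is finite and depends only on $C,\delta,t$. If $t\ge\max(2\delta,\log C)$, then $\beta$ can be taken to be an absolute constant.

*Proof:* Normalise so that $p=0$ and $\nu_p=1$. Fix an integer $j\ge1$, and let $A=\{x\in P:2^j\le\|x\|<2^{j+1}\}$. For $i\ge0$, let $Z_i$ be a maximal $2^{-i}$-separated subset of $A$. Then $|Z_i|\le C2^{(i+j+1)\delta}$, and $Z_i=A$ for large $i$. For $i\ge1$, link each point of $Z_i$ to a point of $Z_{i-1}$ at distance less than $2^{1-i}$. Define $s_i>0$ by
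$$e^{s_i^2/2}=C\,2^{(i+j+1)\delta}\,2^{i+j}.$$

By Lemma 1 and a union bound, the following both hold with probability at least $1-2^{1-j}$:

1. For every $i\ge1$, the matrix $G$ stretches each link from $Z_i$ by at most $\sqrt t+s_i$.
2. A fixed nearest point of $P$ has an image of norm at most $\sqrt t+s_0$.

Suppose that they hold and that $q\in A$. Following the links from $q$ leads to some $z\in Z_0$ with
$$\|Gz\|\le2(\sqrt t+s_0)+\sum_{i\ge1}2^{1-i}(\sqrt t+s_i)=O\big(\sqrt{tj+\log C}\big).$$
The implied constant is absolute, because $\delta<t$. Every $z\in Z_0$ has norm at least $2^j$. The second bound of Lemma 1, summed over $Z_0$, therefore gives an absolute constant $c_0$ with
$$\Pr[q\in A]\le2^{1-j}+C\,2^{-(t-\delta)j}\Big(c_0\Big(j+\frac{\log C}t\Big)\Big)^{t/2}.$$

Call this probability $\pi_j$. The required expectation is at most $1+\sum_{j\ge1}j\pi_j$, which converges. If $t\ge\max(2\delta,\log C)$, the second term of the bound is at most $(4c_0(j+1)2^{-j})^{t/2}$. Since $\pi_j\le1$ and $t\ge1$, the sum is then bounded by an absolute constant. ∎

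### B. Construction of nets from hints

The structure below is a version of navigating nets [18] and deformable spanners [19]. Entering such a hierarchy at a coarse approximate neighbour is an idea of Har-Peled and Mendel [7]. We need an insertion procedure whose evaluations are bounded in terms of the quality of the hint. Put
$$L=4+64/\epsilon,\qquad M=C(138/\epsilon)^\delta,$$
so that $M\ge C(2L+2)^\delta$.

Each $x\in P$ has a *level* $\ell(x)$, which is $\infty$ for the first point and an integer otherwise. Let $P_i=\{x\in P:\ell(x)\ge i\}$. We maintain two properties:

- Each $P_i$ is $2^i$-separated.
- Each $x$ other than the first has an earlier *parent* $\pi(x)\in P_{\ell(x)+1}$, with $d(x,\pi(x))<2^{\ell(x)+1}$.

Let $a_i(x)$ be the first member of $P_i$ in the sequence $x,\pi(x),\pi(\pi(x)),\dots$ Summing a geometric series gives
$$d(x,a_i(x))<2^{i+1}.\tag{1}$$
The *children at level $i$* of $y\in P_{i+1}$ are the points $x\in P_i$ with $a_{i+1}(x)=y$. They include $y$, and lie within $2^{i+1}$ of it.

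The *view* from a point $p$ at level $i$ is
$$V_i(p)=\{x\in P_i:d(p,x)\le L2^i\}.$$
For $x\in P_i$, we store $V_i(x)$ and its distances from $x$ whenever $V_i(x)\ne\{x\}$. These views and the non-trivial lists of children are kept in balanced search trees. Each point also stores its $2^j$-th ancestors, so that $a_i(x)$ can be found in $O(\log n)$ time without evaluations.

*Lemma 4:* Let $p\notin P$. The view $V_i(p)$ can be computed with at most $M$ evaluations and $O(M\log n)$ further time, given either (a) a point $q\in P$ with $d(p,q)\le2^i$, or (b) the view $V_{i+1}(p)$. If $V_{i+1}(p)$ is empty, so is $V_i(p)$.

*Proof:* Let $x\in V_i(p)$ and $y=a_{i+1}(x)$. Then $d(p,y)\le(L+2)2^i$, so $y\in V_{i+1}(p)$. In case (a), (1) also gives
$$d(y,a_{i+1}(q))\le(L+7)2^i\le L2^{i+1},$$
so $y\in V_{i+1}(a_{i+1}(q))$. In either case it suffices to test the children of the members of one known view. These children are $2^i$-separated and lie in a ball of radius $(2L+2)2^i$, so there are at most $M$ of them. ∎

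The procedure $\mathrm{Insert}(p,q)$, with hint $q\in P$, has three steps.

1. Evaluate $d(p,q)$, and let $i_0=\lceil\log d(p,q)\rceil$. Compute $V_{i_0}(p),V_{i_0-1}(p),\dots$ until a view is empty.
2. Call level $i$ *covering* if $V_i(p)$ has a point at distance less than $2^i$ from $p$. If no level seen so far is covering, compute $V_{i_0+1}(p),V_{i_0+2}(p),\dots$ until one is.
3. Let $i^*$ be the least covering level. Set $\ell(p)=i^*-1$, and let $\pi(p)$ be the nearest point of $P_{i^*}$, breaking ties by index. Record $p$ as its child. For each $i<i^*$ with $V_i(p)\ne\emptyset$, add $p$ to the level-$i$ views of the members of $V_i(p)$, and store the view of $p$ itself.

*Lemma 5:* The procedure maintains the hierarchy, and the hierarchy does not depend on the hints. Step 1 computes at most $\log(d(p,q)/\nu_p)+\log L+3$ views. Over all insertions, Step 2 computes at most $5n$ views.

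*Proof:* Step 2 terminates because the first point belongs to every $P_i$. By Lemma 4, all views below those computed are empty. Hence
$$i^*=\min\{i:d(p,P_i)<2^i\},$$
whatever the hint. This gives both properties of the hierarchy. Every non-empty view at a level below $i^*$ has been computed, so the stored views are updated correctly. A non-empty view requires $L2^i\ge\nu_p$, which gives the bound for Step 1.

To each view $V_{i+1}(p)$ computed in Step 2, associate the pair $(p,i)$. It satisfies $\nu_p\le2^i$ and $i\le\ell(p)$. At most $3n$ pairs have $i\ge\ell(p)-2$.

For any other pair, let $x$ be a nearest earlier point to $p$, and put $w=a_i(x)$. Then $w\ne p$ and $d(p,w)<3\cdot2^i$. Separation at level $i+2$ forces $\ell(w)\in\{i,i+1\}$, so there are at most $2n$ possible pairs $(w,i)$. Two different points giving the same $(w,i)$ would be less than $6\cdot2^i$ apart. Both have level at least $i+3$, so this is impossible. ∎

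### C. Recovery of neighbour sets

The *cell* of $y\in P_i$ at level $i$ is $\{x\in P:a_i(x)=y\}$. For $p\in P$, let $U_i(p)$ be the union of the cells of the members of $V_i(a_i(p))$. By (1),
$$|d(a_i(p),a_i(x))-d(p,x)|<4\cdot2^i,\tag{2}$$
and hence
$$P\cap B(p,(L-4)2^i)\subseteq U_i(p)\subseteq B(p,(L+4)2^i).\tag{3}$$
In particular, $U_i(p)\subseteq U_{i+1}(p)$.

*Lemma 6:* Once $P=D$, one can find, without evaluations, sets $K(p)$ satisfying
$$N_k(p)\subseteq K(p)\subseteq B(p,(1+\epsilon)d_k(p))\setminus\{p\}$$
for all $p\in D$. The time is $O((E+Mn)\log n+n\bar h_\epsilon)$, where $E$ is the total size of the stored views.

*Proof:* Let $i=i(p)$ be the least level with $|U_i(p)|>k$. By (3),
$$(L-4)2^{i-1}<d_k(p)\le(L+4)2^i.$$
Put $j=i+1$ and $\xi=4\cdot2^j$. Then $B(p,d_k(p))\subseteq U_j(p)$, and
$$4\xi=\epsilon(L-4)2^{i-1}<\epsilon\,d_k(p).$$

For $x\in U_j(p)$, the number $e(x)=d(a_j(p),a_j(x))$ is stored or is zero. Let $e^*$ be the $(k+1)$-th smallest of these numbers, counting $x=p$. By (2), $|e^*-d_k(p)|\le\xi$. Define
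$$K(p)=\{x\in U_j(p)\setminus\{p\}:e(x)\le e^*+2\xi\}.$$
A true neighbour has $e(x)\le d_k(p)+\xi\le e^*+2\xi$. A member of $K(p)$ has $d(p,x)\le e^*+3\xi\le d_k(p)+4\xi$. This proves both inclusions.

For the time bound, list the tree of parents in preorder, visiting the points with a common parent in order of increasing level. Every cell is then an interval, whose ends can be found in $O(\log n)$ time. Compute the total size of the cells in each stored view.

The view of $a_i(p)$ at level $i=i(p)$ is stored. Otherwise $U_i(p)$ would be a single cell, contained in $B(p,4\cdot2^i)\subseteq U_{i-1}(p)$, contrary to the choice of $i$. Therefore $i(p)$ is the lowest level at which $p$ itself has a stored view of total cell size above $k$, if such a level exists. If none exists, $i(p)=\max(\ell(p)+1,i(\pi(p)))$. All the $i(p)$ can thus be found in order of insertion.

Finally, $e$ is constant on each of the at most $M$ cells forming $U_j(p)$. Sorting these cells gives $e^*$, after which $K(p)$ can be listed directly. ∎

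## IV. PROJECTION-HINTED NEAREST-NEIGHBOURS (PHNN)

Algorithm 1 combines these steps. It needs no knowledge of $C$, $\Delta$ or $\bar h_\epsilon$. Its parameters $t$ and $\epsilon$ affect only its cost.

---

**Algorithm 1** RP + PHNN + LOF

*Input:* The data set $D$ and parameters $k,t,\epsilon$.

*Output:* $N_k(p)$ and $LOF(p)$ for every $p\in D$.

**RP:** Compute $p'=Gp$ for every $p\in D$.

**PHNN:** Start the hierarchy and the projected index with the first point. For each later point $p$:

1) Find an earlier point $q$ such that $q'$ is a 2-approximate nearest neighbour of $p'$ in the index.
2) Run $\mathrm{Insert}(p,q)$, and add $p'$ to the index.

**LOF:** Form the sets $K(p)$ of Lemma 6. Evaluate $d(p,x)$ for all $x\in K(p)$, select $N_k(p)$, and apply Definition 1.

---

*Theorem 1:* Let $D$ be $(C,\delta)$-homogeneous, let $0<\epsilon\le1$, and let $t>\delta$ be an integer. With $\beta$ as in Lemma 3, put
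$$\Phi=C(138/\epsilon)^\delta\big(16+\log(1/\epsilon)+\beta\big).$$
For every outcome of $G$, Algorithm 1 returns $N_k(p)$ and $LOF(p)$ exactly for all $p\in D$. Its expected number of evaluations is at most
$$n(\bar h_\epsilon+\Phi),$$
and its expected running time is
$$O\big(mn(t+\bar h_\epsilon+\Phi)+(\Phi+2^{O(t)})\,n\log n\big).$$

*Proof:* Correctness follows from Lemmas 5 and 6, which hold for arbitrary hints. By Lemmas 3 and 5, the expected number of views computed is at most $n(\beta+\log L+8)$. Each costs at most $M$ evaluations, and each hint costs one more. Since $\log L\le7+\log(1/\epsilon)$, the construction uses at most $n\Phi$ evaluations in expectation. The last stage uses at most $n\bar h_\epsilon$.

The stored views have expected total size $O(n\Phi)$. Projection takes $O(mnt)$ time, and the projected index takes $2^{O(t)}n\log n$. The remaining work is bounded by Lemmas 4 and 6 and linear-time selection. ∎

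*Corollary 1:* For fixed $C,\delta,\epsilon$ and $t=\lfloor\delta\rfloor+1$, all LOF values of a $(C,\delta)$-homogeneous set are computed exactly in expected time $O(mn\bar h_\epsilon+n\log n)$. In particular, under the hypothesis of Lemma 2(a) with $k,\Delta,\epsilon$ fixed, a constant projection dimension gives $O(n)$ expected evaluations and $O(mn+n\log n)$ expected time.

When $m\ge\log n$, the last bound is linear in the size of the data matrix. The running time stated for PINN in [2] is $O(mn\log n)$.

## V. OPTIMALITY OF THE PROJECTION DIMENSION

In this section, $C,\delta,t$ and $\epsilon$ are fixed, and implied constants may depend on them. Only evaluations are counted.

### A. Upper bounds at and below the threshold

When $t\le\delta$, Lemma 3 no longer applies, and we search among several hints. The next lemma is a weighted form of the ring-separator search of [20], [7].

*Lemma 7:* Suppose that the hierarchy on $P$ has been built, and let $w$ assign positive weights to $P$. For $p\notin P$, one can generate *pivots* $q_1,q_2,\dots\in P$, at one evaluation each, with the following property. For every $x\in P$, some $q_j$ with $j=O(1+\log(w(P)/w(x)))$ satisfies $d(p,q_j)\le2d(p,x)$.

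*Proof:* For distinct $x,y\in P$, take the least $i$ with $y\in U_i(x)$, and put $\hat d(x,y)=d(a_i(x),a_i(y))$. By (3), $d(x,y)>32\cdot2^i$. By (2), the stored number $\hat d(x,y)$ is therefore within a factor 2 of $d(x,y)$. Put $\hat d(x,x)=0$.

Let $\theta=1/(2\cdot64^\delta C)$, and start with $A=P$. Let $r\ge0$ be least such that, for some $q\in A$, the set
$$I=\{y\in A:\hat d(q,y)\le r\}$$
has weight at least $\theta w(A)$. Take this $q$ as the next pivot, and evaluate $d(p,q)$. There are two cases.

1) $d(p,q)\ge4r$. Every $y\in I$ has $d(p,y)\ge d(p,q)-2r\ge d(p,q)/2$. Remove $I$ from $A$.

2) $d(p,q)<4r$. Remove every $y$ with $\hat d(q,y)>16r$; each has $d(p,y)>4r>d(p,q)$. The remaining points lie in $B(q,32r)$. They are covered by at most $64^\delta C$ open balls of radius $r/2$ centred at remaining points. By the minimality of $r$, each ball carries less than $\theta w(A)$ of the weight. Hence at least half of the weight has been removed.

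Repeat until $A$ is empty. Each step removes at least a fraction $\theta$ of the weight, so $x$ is removed within the stated number of steps. The pivot that removes it has the required property. ∎

*Theorem 2:* Given $C$ and $\delta$, a $t$-dimensional projection algorithm can compute all LOF values of a $(C,\delta)$-homogeneous set exactly, with an expected $n(\bar h_\epsilon+O(\log\log n))$ evaluations if $t=\delta$, and $n(\bar h_\epsilon+O(\log n))$ evaluations for any $t$.

*Proof:* We change only the choice of hint in Algorithm 1. Put $\Gamma=3(\sqrt t+\sqrt{2\ln n})$. When $p$ arrives, call $x\in P$ *plausible* if $d(p',x')\le\Gamma2^{\ell(x)}$. Rank the plausible points by increasing $d(p',x')$, and rank the others after them. Apply Lemma 7 with $w(x)=\operatorname{rank}(x)^{-2}$, so that $w(P)<2$.

Try each pivot in turn as the hint for Insert, abandoning the attempt if Step 1 needs more than $\log(12L)+3$ views. Step 1 then costs $O(1)$ evaluations per attempt. By Lemma 5, a pivot within $12\nu_p$ of $p$ is not abandoned, and Step 2 costs $O(n)$ evaluations overall.

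Let $i=\lceil\log\nu_p\rceil$, and let $x^*=a_i(x)$ for a fixed nearest point $x\in P$. Then $d(p,x^*)<3\cdot2^i<6\nu_p$. An attempt therefore succeeds within $O(1+\log\operatorname{rank}(x^*))$ pivots. This proves the second bound.

Now let $t=\delta$. By Lemma 5, the levels and $x^*$ do not depend on $G$. By Lemma 1, $d(p',(x^*)')\le\Gamma2^i$ with probability at least $1-1/n$. In that event $x^*$ is plausible, and its rank is at most
$$J=\big|\{x\in P:d(p',x')\le\Gamma2^{\min(\ell(x),i)}\}\big|.$$

Group the points of $P$ by $u=\min(\ell(x),i)$ and $j=\lfloor\log d(p,x)\rfloor$, so that $u\le i\le j+1$. A group is $2^u$-separated, and so has at most $C2^{(j+1-u)t}$ points. By Lemma 1, each is counted in $J$ with probability at most $(2\Gamma2^{u-j})^t$. A group thus contributes at most $C(4\Gamma)^t$ to $\mathbb EJ$.

There are $O(\log^2n)$ groups with $j-u\le\log n$. All other points together contribute at most $n(2\Gamma/n)^t$. Hence $\mathbb EJ=O(\Gamma^t\log^2n)$, and Jensen's inequality gives
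$$\mathbb E\log\operatorname{rank}(x^*)\le\log(1+\mathbb EJ)+\frac{\log n}n=O(\log\log n).\qquad∎$$

### B. A data set with one hidden outlier

The lower bounds use points hidden at the leaves of a tree, as in lower bounds for tree reconstruction [21]. The additional difficulty here is that the projection reveals much about where each point lies.

Fix $k$ and $K>2$, and let $\lambda=2^{1/\delta}$. Take a complete binary tree of height $H$, with $N=2^H$ leaves at height 0. Write $a(j)$ for the ancestor of leaf $a$ at height $j$. Two leaves *meet at height $j$* if their lowest common ancestor has that height. All vectors named $e$ or $f$ below belong to one orthonormal family. Put
$$x_a=\sum_{j=0}^H\lambda^je_{a(j)},\qquad\sigma_j^2=\sum_{i=0}^{j-1}\lambda^{2i},\qquad\theta_0=\frac12,\qquad\theta_1=\frac1{2K}.$$

The data set has $n=(2k+3)N$ points, of two kinds.

- *Core points.* Each leaf $a$ carries two groups, indexed by $b\in\{0,1\}$. Group $b$ consists of the points $x_a+\sqrt{1-\theta_b^2}\,f_{a,b}+\theta_bf_{a,b,i}$ for $0\le i\le k$.
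- *Satellites.* There are $N$ satellites. Satellite $p$ has an *address* $A_p$ and a bit $b_p$, where $p\mapsto A_p$ is a bijection onto the leaves. It lies at $x_{A_p}+e_p+\eta f_{A_p,b_p}$, for a small $\eta\in(0,1]$.

*Lemma 8:* There is a constant $C_0=C_0(k,\delta)$ such that each of these sets is $(C_0,\delta)$-homogeneous and has $\bar h_1\le C_0$. If all bits are 0, every LOF value is at most 2. A satellite with bit 1 has LOF at least $K$.

*Proof:* Points at leaves meeting at height $j\ge1$ have squared distance in $[2\sigma_j^2+2,\,2\sigma_j^2+4]$. Their distance is thus at least 2, is $\Theta(\lambda^j)$, and does not depend on the bits. Points at the same leaf are at most $\sqrt3$ apart.

The data points in a ball of radius $R$ therefore lie in a subtree of height $\max(0,\log_\lambda R)+O(1)$. An $r$-separated set has at most $2k+3$ points at each leaf, and at most one in each subtree of height $\log_\lambda r-O(1)$. Its size in the ball is therefore $O(k2^{\log_\lambda(R/r)})=O(k(R/r)^\delta)$.

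At one leaf, the points of group $b$ are at mutual distance $\sqrt2\theta_b<1$, and the two groups are at distance $\sqrt2$. The satellite is at distance
$$\Big(2+\eta^2-2\eta\sqrt{1-\theta_{b_p}^2}\Big)^{1/2}\in[1,\sqrt2)$$
from every point of group $b_p$, and at distance $\sqrt{2+\eta^2}$ from the other group. Hence $d_k\le\sqrt2$ everywhere, and $\bar h_1=O(k)$.

The neighbours of a core point are the rest of its group, so its LOF is 1. The neighbours of satellite $p$ form group $b_p$, so its LOF lies between $1/(\sqrt2\theta_{b_p})$ and $1/\theta_{b_p}$. ∎

### C. Uncertainty left by the projection

We first analyse an idealised projection. Give the tree nodes $v$ and the satellites $p$ independent standard Gaussian vectors $g_v,g_p\in\mathbb R^t$. Let $Z=(g_v)_v$, and put
$$z_a=\sum_{j=0}^H\lambda^jg_{a(j)},\qquad Y_p=z_{A_p}+g_p,\qquad\phi(y)=e^{-\|y\|^2/2}.$$

For one satellite with a uniform address, the probability of address $a$ given $Z$ and $Y_p$ is proportional to $\phi(Y_p-z_a)$. Let $W_j$ be the sum of these weights over the leaves below $A_p(j)$.

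Given *marked heights* $0=j_0<\dots<j_S\le H$, *step $s$* of the satellite is the descent from $A_p(j_s)$ to $A_p(j_{s-1})$. The step is *hard* if $W_{j_{s-1}}\le W_{j_s}/2$. Equivalently, its actual outcome has conditional probability at most $1/2$.

The next lemma counts hard steps. The slow growth of ambiguity at $t=\delta$ is analogous to the slow decay of projections of random Cantor sets found by Peres and Solomyak [22].

*Lemma 9:* Let $t\le\delta$ and $0<\zeta<1$. There is a constant $\kappa>0$ such that, for all large $H$, there are deterministic marked heights with the following properties. Their number is $S=\Omega(\log H)$ if $t=\delta$, and $S=\Omega(H)$ if $t<\delta$. With probability at least $1-\zeta$, a satellite with a uniform address has at least $\kappa S$ hard steps.

*Proof:* Put $\omega_0=1$, and
$$\omega_j=2^{j-1}(1+\sigma_j^2)^{-t/2}\quad(j\ge1),\qquad\mu_j=\sum_{i=0}^j\omega_i.$$
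Then $\omega_j=\Theta(2^{j(1-t/\delta)})$ and $\mu_{j+1}\le3\mu_j$. For a constant $\Lambda\ge2$ chosen below, let $j_s$ be the least $j$ with $\mu_j\ge\Lambda\mu_{j_{s-1}}$, continuing while $j_s\le H$. Then $\mu_H\le(3\Lambda)^{S+1}$, which gives the bounds on $S$.

Let $\mathcal F$ consist of $A_p$, $g_p$ and the Gaussians on the path from $A_p$ to the root. For $j\ge1$, the difference $X_j=W_j-W_{j-1}$ is a sum over the $2^{j-1}$ leaves that meet $A_p$ at height $j$. These leaves lie in disjoint subtrees for different $j$, so the $X_j$ are independent given $\mathcal F$. For a standard Gaussian $g$ and a fixed vector $u$,
$$\mathbb E\,\phi(u-\sigma g)=(1+\sigma^2)^{-t/2}\,\phi\big(u/\sqrt{1+\sigma^2}\big).\tag{4}$$
Apply (4) with $\sigma=\sigma_j$ and $u=g_p+\sum_{i<j}\lambda^ig_{A_p(i)}$. Since $u/\sqrt{1+\sigma_j^2}$ is a standard Gaussian, we obtain
$$\mathbb E[X_j\mid\mathcal F]=\omega_j\psi_j,$$
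where $\psi_j\le1$ has the distribution of $\phi(g)$. In particular, $\mathbb EW_j\le\mu_j$.

Now condition also on the Gaussians along the path of one leaf $a$ counted in $X_j$. That leaf contributes at most 1. For $1\le i<j$, the leaves meeting $a$ at height $i$ contribute at most $\omega_i$ in expectation, by (4). Multiplying by the weight of $a$ and summing over $a$ gives
$$\mathbb E[X_j^2\mid\mathcal F]\le\mu_j\,\mathbb E[X_j\mid\mathcal F].$$

Put $T_s=W_{j_s}-W_{j_{s-1}}$ and $\bar T_s=\mathbb E[T_s\mid\mathcal F]\le\mu_{j_s}$. By conditional independence, $\mathbb E[T_s^2\mid\mathcal F]\le\bar T_s^2+\mu_{j_s}\bar T_s\le2\mu_{j_s}\bar T_s$. The Paley–Zygmund inequality yields
$$\Pr[T_s\ge\bar T_s/2\mid\mathcal F]\ge\frac{\bar T_s}{8\mu_{j_s}}.\tag{5}$$

Choose $\tau\in(0,1)$ with $\Pr[\phi(g)<\tau]\le\zeta/12$. We exclude three events, each of probability at most $\zeta/3$.

1) The heights in $(j_{s-1},j_s]$ have total $\omega$-weight at least $\mu_{j_s}/2$. By Markov's inequality, with probability at least $1-\zeta/6$, at least half of this weight has $\psi_j\ge\tau$. In that case $\bar T_s\ge\tau\mu_{j_s}/4$. By Markov's inequality again, this bound holds for at least $S/2$ steps, except with probability $\zeta/3$.

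2) Given $\mathcal F$, each such step has $T_s\ge\tau\mu_{j_s}/8$ with probability at least $\tau/32$, by (5), and these events are independent. For large $S$, Chebyshev's inequality shows that at least $\tau S/128$ of them occur, except with probability $\zeta/3$.

3) For each $s$, $\Pr[W_{j_{s-1}}>\tau\mu_{j_s}/8]\le8/(\tau\Lambda)$. The probability that this happens for $\tau S/256$ or more steps is at most $2048/(\tau^2\Lambda)$. Choose $\Lambda$ to make this at most $\zeta/3$.

Outside these events, at least $\tau S/256$ steps have $T_s\ge W_{j_{s-1}}$, and are therefore hard. Take $\kappa=\tau/256$. ∎

We next show that an evaluation can overcome only a constant number of hard steps on average. An algorithm *locates* a satellite if it evaluates the distance from it to another point at the same leaf.

*Lemma 10:* Let $t\le\delta$, and take $\kappa,S$ from Lemma 9 with $\zeta=6^{-20}/100$. Let all bits be 0, and let the addresses form a uniformly random bijection. Suppose that an algorithm is given $Z$ and $Y=(Y_p)_p$, and makes at most $Q=\kappa SN/400$ evaluations. Then it locates $N/10$ or more satellites with probability at most $0.01+o(1)$ as $H\to\infty$.

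*Proof:* We may assume that the algorithm is deterministic. For now, let the addresses be independent and uniform. Distances are defined by the same formulas, and the algorithm is stopped if it receives answers that no bijection would produce.

We answer evaluations while disclosing additional information. Each point has a *known node*. For a core point this is its leaf, and for satellite $p$ it is initially $A_p(j_S)$. Two nodes are *comparable* if one is an ancestor of, or equal to, the other.

When a pair is evaluated, we perform *rounds* for as long as its known nodes are comparable and are not both leaves. In a round, the point with the higher known node descends one step towards its address. If the heights are equal, both points descend. The round *agrees* if the known nodes remain comparable, and *disagrees* otherwise.

When the rounds end, the known nodes determine the answer. There is at most one disagreeing round per evaluation. A located satellite has taken all $S$ of its steps.

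Condition on $Z$, $Y$ and everything disclosed before a given round. The disclosures only restrict each address to the leaves below its known node. The addresses therefore remain independent, with weights $\phi(Y_p-z_a)$ on those leaves. Let $\rho_1,\rho_2$ be the distributions of the two points' ancestors at the height reached in this round. For a point that does not descend, this distribution is a point mass.

A hard step by the first point has an outcome $v$ with $\rho_1(v)\le1-\rho_1(v)$, and likewise for the second. Hence
$$\Pr[\text{agreement with a hard step}]\le\sum_v\big((1-\rho_1(v))\rho_2(v)+\rho_1(v)(1-\rho_2(v))\big)=2\Pr[\text{disagreement}].$$

Let $F$ count the agreeing rounds that contain a hard step, and let $F'\le Q$ count the disagreeing rounds. The last inequality shows that $(5/4)^F2^{-F'}$ is a supermartingale over the at most $NS$ rounds. Consequently,
$$\Pr[F\ge9Q\mid Z]\le2^Q(4/5)^{9Q}\le2^{-Q}.$$
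If $F<9Q$, the number of hard steps taken is less than $2(9Q+Q)=\kappa SN/20$.

Call a satellite *easy* if it has fewer than $\kappa S$ hard steps. By Lemma 9 and Markov's inequality, with probability at least $0.99$ over $Z$, a satellite is easy with conditional probability at most $6^{-20}$. Given such a $Z$, the satellites are independent. The probability that $N/20$ or more are easy is then at most $2^N6^{-N}=3^{-N}$.

If fewer than $N/20$ satellites are easy, locating $N/10$ satellites requires at least $\kappa SN/20$ hard steps. For these $Z$, the probability of locating $N/10$ satellites is thus at most $3^{-N}+2^{-Q}$.

Finally, the addresses form a bijection with probability $N!/N^N\ge e^{-N}$, independently of $Z$. Conditioning on this event gives the bound $0.01+e^N(3^{-N}+2^{-Q})$. The second term tends to zero because $S\to\infty$. ∎

### D. Lower bounds

*Theorem 3:* Fix $k\ge1$, $\delta>0$, $K>2$ and an integer $t\ge1$. Let $n=(2k+3)2^H$ be large, and let $m$ be sufficiently large in terms of $n$. Consider the $(C_0,\delta)$-homogeneous sets of $n$ points in $\mathbb R^m$ with $\bar h_1\le C_0$. Suppose that, on these sets, a $t$-dimensional projection algorithm distinguishes
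$$\max_pLOF(p)\le2\qquad\text{from}\qquad\max_pLOF(p)\ge K$$
with probability at least $2/3$. Then its worst-case expected number of evaluations is $\Omega(n)$ if $t>\delta$, $\Omega(n\log\log n)$ if $t=\delta$, and $\Omega(n\log n)$ if $t<\delta$.

*Proof:* Use the sets of Section V-B with a uniformly random bijection, and apply a uniformly random orthogonal transformation of $\mathbb R^m$. In the *null case*, all bits are 0. In the *planted case*, one uniformly chosen satellite has bit 1. By Lemma 8, the algorithm distinguishes these cases.

We first reduce to the idealised projection. Any $t\times m$ matrix factors through one with $t$ orthonormal rows, so we may assume that the algorithm's matrix has orthonormal rows. The images of the vectors $e$ and $f$ are then distributed as the columns of a block of a uniformly random orthogonal matrix. A block of fixed size, multiplied by $\sqrt m$, converges in total variation to a matrix of independent standard Gaussians as $m\to\infty$ [23]. For large $m$, we may replace these images by independent Gaussians, at a cost of $0.01$ in total variation.

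Next, delete from each satellite's image the term with coefficient $\eta$. Given the other Gaussians, this shifts each $g_p$ by a vector of expected length at most $\eta\sqrt t$. The cost in total variation is at most $N\eta\sqrt t$, which is at most $0.01$ for a suitable $\eta$.

The satellite images are now the $Y_p$. The core images can be simulated from $Z$ and independent randomness. We have therefore obtained an algorithm that sees only $Z$, $Y$ and the answers to its evaluations.

Let $Q$ be as in Lemma 10 if $t\le\delta$, and let $Q=N/20$ otherwise. Suppose that the original algorithm makes at most $Q/20$ evaluations in expectation on each input. Stop it before it exceeds $Q$ evaluations, and report an outlier if it is stopped. By Markov's inequality, its probabilities of reporting an outlier in the two idealised cases differ by at least
$$\tfrac13-\tfrac1{20}-0.04>0.24.$$

Run the two cases with the same addresses, Gaussians and random choices. The runs coincide unless the null run locates the planted satellite, whose identity is independent of that run. The two probabilities therefore differ by at most the expected fraction of satellites located in the null run.

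If $t\le\delta$, this fraction is at most $0.11+o(1)$, by Lemma 10. If $t>\delta$, it is at most $2Q/N=0.1$. Both bounds give a contradiction, so the expected cost exceeds $Q/20$ on some input. The theorem follows from Lemma 9, since $N=\Theta(n)$ and $H=\Theta(\log n)$. ∎

Theorems 1 and 2, applied with $\epsilon=1$, match these bounds.

*Corollary 2:* Fix $k,\delta,t$ and $C\ge C_0(k,\delta)$. Consider $(C,\delta)$-homogeneous sets of at most $n$ points with $\bar h_1\le C$, in arbitrary ambient dimension. Among $t$-dimensional projection algorithms, the optimal worst-case expected number of evaluations for computing all LOF values is
$$\begin{cases}\Theta(n)&\text{if }t>\delta,\\ \Theta(n\log\log n)&\text{if }t=\delta,\\ \Theta(n\log n)&\text{if }t<\delta.\end{cases}$$
This holds whether the values must always be exact, or need only all be correct within a fixed factor with probability $2/3$.

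## VI. CONCLUSION

Using a random projection to start a search, and the triangle inequality to complete it, gives exact LOF values without any need to preserve all distances. On homogeneous data with bounded mean neighbourhood size, $\lfloor\delta\rfloor+1$ dimensions suffice for a linear expected number of distance evaluations. In the worst case, no data-independent projection of smaller dimension permits this, even for detecting a single strong outlier.

The constant $\Phi$ is large, so PINN may well remain faster on data sets of practical size. Reducing this constant, and testing hinted search experimentally, are left for future work.
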